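# A Short Proof of the Convergence Theorem for Function-on-Function Regression with Derivatives of Smooth Functions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo and Qi (2023) estimate a spiky regression kernel by penalizing its antiderivatives, and bound the squared estimation and excess prediction errors by a term of order $n^{-1/2}$ plus a truncation term. We give a short, self-contained proof of their theorem. The setting is theirs: a square integrable kernel, a predictor with a finite fourth moment, independent noise with a finite variance, distinct positive leading eigenvalues, auxiliary functions (including that of the intercept) with two square integrable derivatives, and a derivative of order at most two in the predictor variable. The argument rests on one application of Bessel's inequality to the estimated scores. It allows arbitrary positive constants in the penalties. The bound for the last response component, which holds up to sign, needs a gap below the last retained eigenvalue. We show that this gap is necessary, and that the other bounds hold without it.

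*Key words and phrases:* Auxiliary function, Bessel's inequality, convergence rate, function-on-function regression, generalized eigenvalue problem.

## 1. Introduction

The function-on-function (FOF) linear model relates a response curve $Y$ to a predictor curve $X$ through

$$Y(t)=\mathfrak U(t)+\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t),\qquad 0\le t\le1. \tag{1.1}$$

Luo and Qi (2017) estimate the decomposition of $\mathfrak B$ into $K$ products that best approximates the regression function, assuming that the factors are smooth. Luo and Qi (2023), hereafter LQ, accommodate spiky kernels by writing the factors as derivatives of smooth auxiliary functions. Their main theoretical result, Theorem 2 of LQ, gives convergence rates for the resulting two-step estimator. A related estimator for multivariate responses is studied in Luo and Qi (2026).

The difficulty lies in the first step, which maximizes a sequence of Rayleigh quotients. As in Silverman (1996), the penalty is placed in the denominator. The orthogonality constraints, however, contain no penalty. The maximizers therefore need not be the eigenfunctions of one penalized operator, and each feasible set depends on all the earlier estimates. Moreover, the sampling error of the quotient grows with the norm of the maximizer, which is not known in advance to be bounded.

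We avoid comparing these maximizers with their population counterparts. Their score vectors are exactly orthonormal, so Bessel's inequality controls the covariances between the scores and the noise-free response, *however large the maximizers are*. A dimension count gives a matching lower bound. Together, the two inequalities bound the penalties and locate the eigenvalues of all $K$ components at once. Substituting two test functions into the same Bessel inequality then identifies the response components, and the risk bounds follow from Pythagoras' theorem. No inverse covariance operator, perturbation theorem, or lemma of LQ is used.

The individual tools are known. The population characterization in Section 2.1 is due to Luo and Qi (2017) and LQ, and is a form of the approximation theorem of Schmidt (1907). The dimension count is that of the Courant–Fischer principle, and the trace inequality (S.1) is that of Fan (1949). Deducing closeness of directions from near equality in a variational bound is the idea of the curvature lemma of Vu and Lei (2013). We pass from the empirical risk to the population risk as Kostic et al. (2022) do for reduced rank regression. Our contribution is the way these tools are combined for the sequential estimator.

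The only earlier proof that we know of is in the online supplement of LQ, which we were unable to consult. According to their main text, it relies on consistent estimation of the two kernels in the eigenvalue problem and takes the penalty constants to be sufficiently large. Our comparisons refer to that text.

Section 2 describes the estimator, states the results, and relates them to the statement in LQ. Section 3 concludes. Complete proofs are in the Supplementary Material at the end of the paper.

## 2. FOF Regression with a Single Predictor

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2[0,1]$, $D$ for differentiation, and $W^d$ for the Sobolev space of order $d$. In (1.1), $X$ and $\varepsilon$ are independent random elements of $L_2$ with mean zero, and $\mathfrak U$ and $\mathfrak B$ are square integrable. A kernel $A$ is identified with the operator $(Ax)(t)=\int_0^1x(s)A(s,t)\,ds$. Its $L_2$-norm $\|A\|$ is the Hilbert–Schmidt norm, which dominates the operator norm. We set $(u\otimes v)(s,t)=u(s)v(t)$ and $\Sigma=\mathrm E[X\otimes X]$.

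### 2.1. The optimal representation

Fix integers $K\ge1$ and $d_1,d_2\ge0$. Let $G=\mathfrak BX$ and $Z(\phi)=\langle X,D^{d_1}\phi\rangle$. An optimal representation is a solution to

$$\min_{\phi_k\in W^{d_1},\ \xi_k\in W^{d_2}}\ \mathrm E\Big\|G-\sum_{k=1}^KZ(\phi_k)D^{d_2}\xi_k\Big\|^2. \tag{2.1}$$

The associated sequential problem, whose $k$th solution is denoted by $\phi_k$, is

$$\max_\phi\ \|\mathrm E[Z(\phi)G]\|^2\quad\text{s.t.}\quad \mathrm E[Z(\phi)^2]=1,\quad \mathrm E[Z(\phi)Z(\phi_l)]=0\ \ (l<k). \tag{2.2}$$

These are problems (2.1) and (2.2) of LQ in inner product notation.

Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the positive eigenvalues of the covariance operator of $G$, followed by zeros if there are only finitely many. For $\sigma_j>0$, let $e_j$ be corresponding orthonormal eigenfunctions and $Z_j=\langle G,e_j\rangle/\sigma_j$. The $Z_j$ are orthonormal random variables, and $G=\sum_j\sigma_jZ_je_j$ in mean square. Sums involving $e_j$ run over the positive eigenvalues.

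**Theorem 1.** *Suppose that $\mathrm E\|X\|^2<\infty$ and $\sigma_K>0$.*

*(a). The minimum in (2.1) is $\sum_{j>K}\sigma_j^2$, and the $k$th maximum in (2.2) is $\sigma_k^2$, for $k\le K$.*

*(b). Given a solution to (2.1), there are invertible linear transformations of the $\phi_k$ and of the $\xi_k$ that preserve $\sum_k\phi_k\otimes\xi_k$ and give, for a suitable choice of eigenfunctions,*

$$Z(\phi_k)=Z_k,\qquad D^{d_2}\xi_k=\sigma_ke_k,\qquad 1\le k\le K. \tag{2.3}$$

*The transformed $\phi_k$ solve (2.2). If $\sigma_1>\cdots>\sigma_K$, then every solution to (2.1) whose $\phi_k$ solve (2.2) already has the form (2.3).*

Thus $\sigma_k^2$ has the same meaning here as in LQ, and (2.3) is the normalization that they impose through (2.2).

### 2.2. The two-step estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from (1.1), with noise curves $\varepsilon_i$. Bars denote sample means. Define

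$$x_i=X_i-\overline X,\qquad z_i(\phi)=\langle x_i,D^{d_1}\phi\rangle,\qquad g(\phi)=\frac1n\sum_{i=1}^nz_i(\phi)Y_i, \tag{2.4}$$

and $\|\phi\|_\tau^2=\|\phi\|^2+\tau\|D^2\phi\|^2$. In the first step, $\widehat\phi_k$ solves

$$\begin{gathered}\max_{\phi\in W^2}\ \frac{\|g(\phi)\|^2}{n^{-1}\sum_iz_i(\phi)^2+\lambda\|\phi\|_\tau^2}\\ \text{s.t.}\quad\frac1n\sum_iz_i(\phi)^2=1,\qquad \sum_iz_i(\phi)z_i(\widehat\phi_l)=0\ \ (l<k),\end{gathered} \tag{2.5}$$

and $\widehat\sigma_k^2$ is the maximum value. Expanding the squares gives the double integrals in (2.5) of LQ. In the second step, with $\widehat z_{ik}=z_i(\widehat\phi_k)$, the functions $\widehat\mu,\widehat\xi_1,\dots,\widehat\xi_K$ minimize

$$\frac1n\sum_{i=1}^n\Big\|Y_i-D^{d_2}\mu-\sum_{k=1}^K\widehat z_{ik}D^{d_2}\xi_k\Big\|^2+\kappa\|D^2\mu\|^2+\kappa\sum_{k=1}^K\|D^2\xi_k\|^2 \tag{2.6}$$

over $W^2\cap W^{d_2}$. The fitted kernel, the fitted curves, and the prediction for an independent observation $(X_{\rm new},Y_{\rm new})$ are

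$$\widehat{\mathfrak B}=\sum_{k=1}^KD^{d_1}\widehat\phi_k\otimes D^{d_2}\widehat\xi_k,\qquad \widehat F_i=D^{d_2}\widehat\mu+\widehat{\mathfrak B}X_i,\qquad \widehat Y_{\rm pred}=D^{d_2}\widehat\mu+\widehat{\mathfrak B}X_{\rm new}. \tag{2.7}$$

The target of $\widehat F_i$ is $F_i=\mathfrak U+\mathfrak BX_i$.

### 2.3. Asymptotic results

**Condition 1.** *The moments $\mathrm E\|X\|^4$ and $\mathrm E\|\varepsilon\|^2$ are finite, and $\sigma_1>\cdots>\sigma_K>0$.*

**Condition 2.** *Problem (2.1) has a solution whose $2K$ functions all belong to $W^2$, and $\mathfrak U=D^{d_2}\mu_0$ for some $\mu_0\in W^2\cap W^{d_2}$.*

These are the two conditions of LQ, together with the smoothness of the auxiliary intercept, which LQ assume when setting up the model (see the text after their (2.3)). Linear transformations preserve $W^2$. By Theorem 1, we may therefore fix a solution $\phi_k^{(opt)},\xi_k^{(opt)}$ that satisfies both Condition 2 and (2.3).

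Write $\gamma_k=\sigma_k^2-\sigma_{k+1}^2$. Condition 1 makes $\gamma_1,\dots,\gamma_{K-1}$ positive, but allows $\gamma_K=0$. Let $L$ be any common upper bound for $\mathrm E\|X\|^4$, $\mathrm E\|\varepsilon\|^2$, $\|\mathfrak B\|$, and $\|D^2\mu_0\|$.

**Theorem 2.** *Assume Conditions 1 and 2 and $0\le d_1\le2$. Let $\lambda=C/\sqrt n$, $\kappa=C_\kappa/\sqrt n$, and $c_\tau\le\tau\le C_\tau$, where $C,C_\kappa,c_\tau,C_\tau$ are any positive constants. For each $\epsilon>0$, there are constants $M$ and $n_0$ and events $\Omega_{n,\epsilon}$ with $P(\Omega_{n,\epsilon})>1-\epsilon$ such that the following holds on $\Omega_{n,\epsilon}$ when $n\ge n_0$. Problems (2.5) and (2.6) have solutions, and all solutions satisfy, for $1\le k\le K$ and a suitable sign of each pair $(\widehat\phi_k,\widehat\xi_k)$,*

$$\|\widehat\phi_k\|^2+\|D^2\widehat\phi_k\|^2+\|D^{d_1}\widehat\phi_k\|^2\le M, \tag{2.8}$$

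$$|\widehat\sigma_k^2-\sigma_k^2|+\|D^{d_2}\widehat\mu-\mathfrak U\|^2+\gamma_k\|D^{d_2}\widehat\xi_k-D^{d_2}\xi_k^{(opt)}\|^2\le\frac M{\sqrt n}, \tag{2.9}$$

$$\frac1n\sum_{i=1}^n\|\widehat F_i-F_i\|^2\le\frac M{\sqrt n}+r_n+\sum_{j>K}\sigma_j^2, \tag{2.10}$$

$$\mathrm E\big[\|\widehat Y_{\rm pred}-Y_{\rm new}\|^2\,\big|\,X_i,Y_i,\ 1\le i\le n\big]\le\frac M{\sqrt n}+r_n+\sum_{j>K}\sigma_j^2+\mathrm E\|\varepsilon\|^2. \tag{2.11}$$

*Here $r_n=\min\{\sigma_{K+1}^2,\ M/(\gamma_K\sqrt n)\}$, with $M/0=\infty$. The constants $M$ and $n_0$ depend only on $\epsilon,K,L,C,C_\kappa,c_\tau,C_\tau$, and on $\sigma_k^2$, $\|\phi_k^{(opt)}\|$, $\|D^2\phi_k^{(opt)}\|$, and $\|D^2\xi_k^{(opt)}\|$ for $k\le K$.*

The displays are numbered as in LQ. Because $r_n\le\sigma_{K+1}^2$, inequalities (2.10) and (2.11) imply their bounds, whose truncation term is $2\sum_{j>K}\sigma_j^2$. When $\gamma_K>0$, the factor two improves to one. Dividing by $\gamma_k$ in (2.9) gives their bound for $D^{d_2}\widehat\xi_k$. LQ do not list $L$ or $\gamma_K$ among the quantities that determine the constants, but they take $C$ sufficiently large. Once $C$ exceeds $L$ (and $1/\gamma_K$, if $\gamma_K>0$), it can replace these quantities, and we recover their list.

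Three points that the theorem in LQ leaves implicit are explicit above, and their statement is false without them. First, changing the sign of $(\widehat\phi_k,\widehat\xi_k)$ gives another solution with the same fit, so a sign must be chosen. Second, the bound for $D^{d_2}\widehat\xi_K$ requires $\gamma_K>0$. Third, the rate for the intercept can fail if the assumption on $\mu_0$ is dropped. Section S3 gives counterexamples for the last two points.

## 3. Conclusion

Under Conditions 1 and 2 and for $d_1\le2$, the rates of LQ follow from a lower bound on the Rayleigh quotients and Bessel's inequality for the scores. Because the Bessel bound does not involve the size of $\widehat\phi_k$, the remaining sampling error is essentially linear in that size, whereas the penalty is quadratic. This is why any positive penalty constant suffices. The argument concerns a fixed $K$ and fully observed curves, and we make no claim that the rate $n^{-1/2}$ is optimal.

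## Supplementary Material

### S1. Proof of Theorem 1

Let $P$ be an orthogonal projection of rank $K$ on $L_2$. The weights $\|Pe_j\|^2$ lie in $[0,1]$ and sum to at most $K$. Hence

$$\mathrm E\|PG\|^2=\sum_j\sigma_j^2\|Pe_j\|^2\le\sum_{k\le K}\sigma_k^2. \tag{S.1}$$

Equality requires that the weights sum to $K$, equal one when $\sigma_j>\sigma_K$, and vanish when $\sigma_j<\sigma_K$. The range of $P$ is then spanned by $K$ leading eigenfunctions.

We have $Z_k=\langle X,\mathfrak B^*e_k/\sigma_k\rangle$, and every function in $L_2$ has antiderivatives of all orders. Thus $\sum_{k\le K}\sigma_kZ_ke_k$ is admissible in (2.1), with error $\sum_{j>K}\sigma_j^2$. For any admissible $\widetilde G=\sum_kZ(\phi_k)D^{d_2}\xi_k$, choose $P$ whose range contains every $D^{d_2}\xi_k$. Then

$$\mathrm E\|G-\widetilde G\|^2=\sum_j\sigma_j^2-\mathrm E\|PG\|^2+\mathrm E\|PG-\widetilde G\|^2.$$

By (S.1), the minimum is $\sum_{j>K}\sigma_j^2$, and every minimizer satisfies $\widetilde G=\sum_{k\le K}\sigma_kZ_ke_k$ for some choice of eigenfunctions. Taking inner products with the $e_k$ shows that $Z(\phi_1),\dots,Z(\phi_K)$ form a basis of the span of $Z_1,\dots,Z_K$. Apply the change of basis to the $\phi_k$ and its inverse transpose to the $\xi_k$. This gives $Z(\phi_k)=Z_k$, and hence $D^{d_2}\xi_k=\mathrm E[Z_k\widetilde G]=\sigma_ke_k$.

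The objective of (2.2) is $\sum_j\sigma_j^2\{\mathrm E[Z(\phi)Z_j]\}^2$, and the squared coefficients sum to at most one. Successively in $k$, its maximum is therefore $\sigma_k^2$. It is attained exactly when $Z(\phi)=\langle G,e\rangle/\sigma_k$ for a unit eigenfunction $e$ with eigenvalue $\sigma_k^2$ that is orthogonal to those already chosen. If $\sigma_1>\cdots>\sigma_K$, the only such variables in the span of $Z_1,\dots,Z_K$ are $\pm Z_k$. Absorbing the sign into $e_k$ proves the last assertion. $\square$

### S2. Proof of Theorem 2

Put $\delta=n^{-1/2}$. We write $O(a)$ for a quantity whose absolute value or norm is at most a constant times $a$, where the constant depends only on the quantities listed in the theorem. We take $n$ large in terms of the same quantities. Note that $1/\sigma_K=O(1)$, and that $1/\gamma_k=O(1)$ for $k<K$.

**The event.** The four quantities

$$\overline X,\qquad\overline\varepsilon,\qquad\frac1n\sum_iX_i\otimes X_i-\Sigma,\qquad\frac1n\sum_iX_i\otimes\varepsilon_i$$

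are averages of independent, centered Hilbert space variables. By Condition 1 and the independence of $X$ and $\varepsilon$, their expected squared norms are $O(\delta^2)$. Markov's inequality gives an event $\Omega_{n,\epsilon}$, of probability greater than $1-\epsilon$, on which all four are $O(\delta)$. The rest of the proof is deterministic on this event. In particular,

$$\widehat\Sigma=\frac1n\sum_ix_i\otimes x_i=\Sigma+O(\delta),\qquad N=\frac1n\sum_ix_i\otimes\varepsilon_i=O(\delta).$$

Consequently, simultaneously for all Hilbert–Schmidt operators $A$ from $L_2$ to $L_2$ or $\mathbb R$,

$$\frac1n\sum_i\|Ax_i\|^2-\mathrm E\|AX\|^2=\operatorname{tr}\{A(\widehat\Sigma-\Sigma)A^*\}=O(\delta)\|A\|^2, \tag{S.2}$$

where the expectation is over $X$ with $A$ held fixed.

We also have $\|D^{d_1}\phi\|=O(\|\phi\|_\tau)$. This is immediate for $d_1=0,2$. For $d_1=1$, integration by parts bounds the average of $D\phi$ under the density $6s(1-s)$ by $\sqrt{12}\|\phi\|$, so that

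$$\sup|D\phi|\le\sqrt{12}\,\|\phi\|+\|D^2\phi\|. \tag{S.3}$$

Define the noise-free version of $g(\phi)$ by $f(\phi)=n^{-1}\sum_iz_i(\phi)\mathfrak Bx_i=\mathfrak B\widehat\Sigma D^{d_1}\phi$. Because $\sum_iz_i(\phi)=0$,

$$g(\phi)-f(\phi)=ND^{d_1}\phi=O(\delta)\|\phi\|_\tau. \tag{S.4}$$

**Step 1: a lower bound for the quotients.** The $k$th problem in (2.5) has $k-1$ linear constraints. They are therefore satisfied by some $\phi=\sum_{j\le k}c_j\phi_j^{(opt)}$ with $\sum_jc_j^2=1$. We have $\|\phi\|_\tau=O(1)$. By (2.3), $Z(\phi)=\sum_jc_jZ_j$ and $\mathfrak B\Sigma D^{d_1}\phi=\sum_jc_j\sigma_je_j$. Hence (S.2) and (S.4) give

$$\frac1n\sum_iz_i(\phi)^2=1+O(\delta),\qquad g(\phi)=\sum_{j\le k}c_j\sigma_je_j+O(\delta).$$

The quotient is invariant under scaling, so

$$\widehat\sigma_k^2\ge\sigma_k^2-O(\delta)\ge\sigma_K^2/2. \tag{S.5}$$

The maximum is attained, because the numerator is a bounded quadratic form of finite rank and the denominator is the square of an equivalent Hilbert norm on $W^2$. As the maximum is positive, a maximizer has nonzero scores and can be normalized.

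**Step 2: the norms and the eigenvalues.** Write $f_k=f(\widehat\phi_k)$ and $g_k=g(\widehat\phi_k)$. The vectors $(\widehat z_{ik})_{i\le n}$, $k\le K$, are orthonormal for the inner product $n^{-1}\sum_iu_iv_i$. The $k$th coefficient of the vector $(\langle\mathfrak Bx_i,h\rangle)_{i\le n}$ in this system is $\langle f_k,h\rangle$. Bessel's inequality and (S.2) yield, for every $h\in L_2$,

$$\sum_{k\le K}\langle f_k,h\rangle^2\le\frac1n\sum_i\langle\mathfrak Bx_i,h\rangle^2=\sum_j\sigma_j^2\langle e_j,h\rangle^2+O(\delta)\|h\|^2. \tag{S.6}$$

Sum (S.6) over an orthonormal basis of a $K$-dimensional space containing $f_1,\dots,f_K$. By (S.1), $\sum_{k\le K}\|f_k\|^2\le\sum_{k\le K}\sigma_k^2+O(\delta)$. With $\rho^2=\sum_k\|\widehat\phi_k\|_\tau^2$, it follows from (S.4) that

$$\sum_{k\le K}\|g_k\|^2\le\sum_{k\le K}\sigma_k^2+O(\delta)(1+\rho+\delta\rho^2).$$

On the other hand, $\|g_k\|^2=\widehat\sigma_k^2(1+C\delta\|\widehat\phi_k\|_\tau^2)$ by the definition of $\widehat\sigma_k^2$. Using (S.5) and dividing by $\delta$, we obtain

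$$\sum_{k\le K}\frac{\widehat\sigma_k^2-\sigma_k^2}{\delta}+\frac{C\sigma_K^2}{2}\rho^2\le O(1)(1+\rho+\delta\rho^2).$$

Each summand on the left is at least $-O(1)$, again by (S.5). For large $n$, the term $\delta\rho^2$ is absorbed on the left, so $\rho=O(1)$. Each summand is then $O(1)$. This proves (2.8) and the first bound in (2.9). It also gives

$$g_k-f_k=O(\delta),\qquad\|g_k\|^2=\sigma_k^2+O(\delta),\qquad\|f_k\|^2=\sigma_k^2+O(\delta). \tag{S.7}$$

**Step 3: the directions.** Put $p_{kj}=\langle f_k,e_j\rangle^2$. We show by induction on $k\le K$ that

$$\gamma_k(\sigma_k^2-p_{kk})\le O(\delta). \tag{S.8}$$

For $j<k$, taking $h=e_j$ in (S.6) gives $p_{jj}+p_{kj}\le\sigma_j^2+O(\delta)$, so $p_{kj}=O(\delta)$ by the induction hypothesis. Taking $h=f_k$ then gives

$$\|f_k\|^4\le\sum_j\sigma_j^2p_{kj}+O(\delta)\le\sigma_k^2p_{kk}+\sigma_{k+1}^2(\|f_k\|^2-p_{kk})+O(\delta).$$

Substituting $\|f_k\|^2=\sigma_k^2+O(\delta)$ yields (S.8).

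Choose the sign of $\widehat\phi_k$ so that $\langle f_k,e_k\rangle\ge0$. Then $p_{kk}\le\|f_k\|\langle f_k,e_k\rangle=\sigma_k\langle f_k,e_k\rangle+O(\delta)$, and therefore $\|f_k-\sigma_ke_k\|^2\le2(\sigma_k^2-p_{kk})+O(\delta)$. By (S.7) and (S.8),

$$\gamma_k\|g_k-\sigma_ke_k\|^2=O(\delta). \tag{S.9}$$

**Step 4: the least squares problem.** The score vectors are centered and orthonormal. Up to an additive constant, (2.6) is therefore

$$\|\overline Y-D^{d_2}\mu\|^2+\kappa\|D^2\mu\|^2+\sum_{k\le K}\big\{\|g_k-D^{d_2}\xi_k\|^2+\kappa\|D^2\xi_k\|^2\big\},$$

and the $K+1$ functions can be optimized separately. Minimizers exist, because the pairs $(D^{d_2}\xi,D^2\xi)$ form the graph of a weak derivative, which is closed in $L_2\times L_2$.

Since $\overline Y-\mathfrak U=\mathfrak B\overline X+\overline\varepsilon=O(\delta)$, comparison with $\mu_0$ gives $\|\overline Y-D^{d_2}\widehat\mu\|^2=O(\delta)$. This proves the second bound in (2.9).

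Let $\widehat\zeta_k=D^{d_2}\widehat\xi_k$ and $b_k=\|g_k-\widehat\zeta_k\|^2$. Comparison with $\xi_k^{(opt)}$ gives $b_k\le\|g_k-\sigma_ke_k\|^2+O(\delta)$, and comparison with zero gives $b_k\le\|g_k\|^2$. Hence

$$\gamma_kb_k=O(\delta),\qquad b_k\le\sigma_k^2+O(\delta). \tag{S.10}$$

Together with (S.9), the first relation proves the third bound in (2.9). The second shows that $\widehat\zeta_k=O(1)$. Finally,

$$\sigma_K^2b_K=\gamma_Kb_K+\sigma_{K+1}^2b_K\le\sigma_{K+1}^2\sigma_K^2+O(\delta).$$

Thus, for a large enough $M$, we have $b_K\le r_n+O(\delta)$, while $b_k=O(\delta)$ for $k<K$.

**Step 5: the two risks.** Let $A=\widehat{\mathfrak B}-\mathfrak B$ and $u=D^{d_2}\widehat\mu-\mathfrak U$. We have shown that $\|A\|=O(1)$ and $\|u\|^2=O(\delta)$. Since $\widehat{\mathfrak B}x_i=\sum_k\widehat z_{ik}\widehat\zeta_k$, Pythagoras' theorem, (S.2), and (S.7) give

$$\begin{aligned}\frac1n\sum_i\|Ax_i\|^2&=\frac1n\sum_i\|\mathfrak Bx_i\|^2-\sum_{k\le K}\|f_k\|^2+\sum_{k\le K}\|f_k-\widehat\zeta_k\|^2\\&=\sum_{j>K}\sigma_j^2+\sum_{k\le K}b_k+O(\delta)\ \le\ \sum_{j>K}\sigma_j^2+r_n+O(\delta).\end{aligned}$$

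By (S.2), the same bound holds for $\mathrm E\|AX\|^2$. The left sides of (2.10) and (2.11) equal, respectively,

$$\|u+A\overline X\|^2+\frac1n\sum_i\|Ax_i\|^2\qquad\text{and}\qquad\|u\|^2+\mathrm E\|AX\|^2+\mathrm E\|\varepsilon\|^2.$$

The first term in each is $O(\delta)$, which completes the proof. $\square$

### S3. Two counterexamples

These examples concern the statement of the theorem and are not used in its proof. Take $K=1$, $d_1=d_2=0$, and $\varepsilon=0$. Let $e_1,e_2$ be orthonormal polynomials, let $\mathfrak B=e_1\otimes e_1+e_2\otimes e_2$, and let $X=\eta_1e_1+\eta_2e_2$, where $\eta_1,\eta_2$ are independent standard normal variables.

*The last gap.* Let $\mathfrak U=0$. Then $\sigma_1=\sigma_2=1$, and Conditions 1 and 2 hold. Both $(e_1,e_1)$ and $(e_2,e_2)$ are valid choices of $(\phi_1^{(opt)},\xi_1^{(opt)})$, and the estimator does not depend on the choice. For large $n$, it cannot be close to $\pm e_1$ and also to $\pm e_2$, each with probability greater than $1/2$. Hence the factor $\gamma_K$ cannot be removed from (2.9).

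*The intercept.* Let $\mathfrak U$ be the indicator of $[0,1/2]$. Comparing $\widehat\mu$ with zero gives $\|\overline Y-\widehat\mu\|^2+\kappa\|D^2\widehat\mu\|^2\le\|\overline Y\|^2=O_P(1)$. By (S.3), $\widehat\mu$ is Lipschitz with a constant $\ell\ge1$ satisfying $\ell=O_P(n^{1/4})$. For $0<t<1/(4\ell)$, its values at $1/2-t$ and $1/2+t$ differ by at most $1/2$, so one of them is at least $1/4$ away from the corresponding value of $\mathfrak U$. Therefore $\|\widehat\mu-\mathfrak U\|^2\ge1/(64\ell)$, which is not $O_P(n^{-1/2})$.
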